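# Trading Anchorage Overflow for Cost in Navigation Channel Scheduling: An Inverse-Square Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a tidal port, vessels that pass the navigation channel early, or cannot yet leave through it, wait at a few staging anchorages. Jia, Li, and Xu (2019) modeled the joint scheduling of the channel and the anchorages, ruled out constant-factor approximation unless P = NP, and proposed a Lagrangian lower bound. We determine how closely this bound can be approached when the anchorages may overflow. Let $\kappa$ be the ratio of the largest rejection penalty to the smallest unit cost of late berthing. Let $h$ be the longest travel time in the terminal basin plus the largest number of berthings and unberthings planned within one such time. For every $a\ge1$, a deterministic algorithm, polynomial in the input size and the horizon length, finds a schedule with overflow $O(a+h)$ and cost at most $1+2\kappa/a^2$ times the bound. All other constraints hold exactly. The order $\kappa/a^2$ is best possible for the bound when $\kappa\ge48(a+1)$, even with $h\le3$. Unless P = NP, no algorithm with such a running time achieves a larger exponent of $a$, even against the true optimum. For $n$ vessels and $m$ interchangeable anchorages, we also obtain a schedule without overflow whose cost exceeds the bound by $O(n/\sqrt m+nh/m)$ times the largest rejection penalty. The term $n/\sqrt m$ is tight.

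**Keywords:** port operations; navigation channels; anchorage areas; Lagrangian relaxation; approximation algorithms

## 1 Introduction

The navigation channel of a container port admits vessels one at a time in each direction, and it admits a deep vessel only when the tide is high enough. Berth plans, however, are fixed in advance by the terminals. Staging anchorages inside the terminal basin absorb the mismatch between the two. When they are full, a vessel must be delayed, or its service request must be rejected and its berth plan revised.

Jia, Li, and Xu (2019) formulated the problem of minimizing the resulting tardiness and rejection costs. They proved that it is strongly NP-hard and has no constant-factor approximation unless P = NP. They also showed that dualizing the anchorage capacities leaves two assignment problems. In their experiments, the resulting heuristic was usually close to the Lagrangian bound, and the gap shrank as anchorages were added. Occasionally, however, the heuristic rejected a vessel and the gap became very large. This leaves a basic question open: how much anchorage capacity separates the Lagrangian bound from a schedule that can actually be computed?

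Related port models include waterway scheduling (Lalla-Ruiz, Shi, and Voß 2018), traffic scheduling by column-row generation (Li and Jia 2019), and the integration of pilots and berths (Jia, Wu, and Meng 2020; Wu et al. 2022). These studies develop exact or heuristic methods and evaluate them computationally. To our knowledge, no worst-case guarantee has been given for the channel and anchorage problem.

Mathematically, the problem is a matching problem with capacity constraints at every time point. Grandoni et al. (2014) give approximation schemes for matchings with a constant number of side constraints. Arora, Frieze, and Kaplan (2002), Chekuri, Vondrák, and Zenklusen (2011), and Bansal (2018) handle many constraints by randomized rounding. They give up a fraction of the whole matching, and their bounds on the largest violation grow with the number of constraints. Bamas, Li, and Rohwedder (2025) obtain polylogarithmic violation factors in quasi-polynomial time. None of these results gives a violation that is independent of the horizon. Moreover, rejecting a fixed fraction of all vessels can cost arbitrarily more than the optimum.

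We make three contributions, stated with $\kappa$ and $h$ as in the abstract.

First, we round the Lagrangian bound to a schedule with overflow $O(a+h)$ and cost ratio $1+2\kappa/a^2$, in time polynomial in the input size and the horizon length. The result covers the entire model, including arbitrary drafts, time windows, and anchorage locations. Thus overflow $O(\sqrt{\kappa/\varepsilon}+h)$ suffices for a $(1+\varepsilon)$-approximation, with no further dependence on the numbers of vessels, anchorages, or time points.

Second, we show that this inverse-square law is optimal, already for $h\le3$. For the Lagrangian bound it is tight up to constant factors when $\kappa\ge48(a+1)$. For arbitrary algorithms with the same kind of running time, its exponent cannot be improved unless P = NP.

Third, for interchangeable anchorages and bounded $h$, we show that the worst-case duality gap per vessel is of order $1/\sqrt m$ times the largest rejection penalty. This is a worst-case counterpart of the shrinking gap seen in the experiments. Our constants are large, so the results describe how the problem scales. They do not give useful numbers for a port with three anchorages.

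The proofs use several known ideas. Flows along a time line go back at least to Arkin and Silverberg (1987), and Knuth (1995) used a flow to round partial sums in two orders. Breaking long alternating cycles is due to Arora, Frieze, and Kaplan (2002). Repeatedly refining the few pieces left fractional by a basic solution follows Alon and Graur (2020). The parallel alternating paths in our gap instances resemble an example of Bamas, Li, and Rohwedder (2025, Appendix A). Two ingredients are new here. Only long delays obstruct the flow structure, so every cut can be charged to tardiness that the bound already pays. In addition, the constraints and the pieces can be rescaled together, so that neither loss acquires a logarithmic factor.

Section 2 defines the problem and states the hardness result. Section 3 presents the algorithm, Section 4 gives the worst-case instances, and Section 5 concludes. All proofs are in the Appendix.

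## 2 Problem Definition and Complexity

We use the model of Jia, Li, and Xu (2019), written in terms of routes. There are $n$ vessels, at least one of them incoming, and $m\ge1$ staging anchorages. All time data are nonnegative integers, measured in units of the safety clearance. All tidal windows, berthing windows, and unberthing times lie in $[0,T]$.

Passing the channel takes time $\bar\tau$. Vessel $i$ needs time $\tau_i$ between the channel and its berth, $\tau'_k$ between the channel and anchorage $k$, and $\tau''_{ik}$ between anchorage $k$ and its berth. The *slot* of a vessel is the time point at which it passes the inner end of the channel. Its *routes* are as follows.

- An incoming vessel $i$ with arrival time $A_i$ may use slot $t$ if $t-\bar\tau\ge A_i$ and $[t-\bar\tau,t]$ lies in one of its tidal windows. It either berths directly at time $t+\tau_i$, or occupies an anchorage $k$ at the time points $t+\tau'_k,\dots,t'$, where $t'\ge t+\tau'_k$, and berths at time $t'+\tau''_{ik}$. The berthing time must lie in $[B_i,\bar B_i]$. Each time unit by which it exceeds $B_i$ costs $C_{1i}>0$.
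- An outgoing vessel $i$ unberths at time $E_i$. It may use slot $t$ if $[t,t+\bar\tau]$ lies in one of its tidal windows. Either $t=E_i+\tau_i$, or it occupies an anchorage $k$ at the time points of the nonempty interval $[E_i+\tau''_{ik},\,t-\tau'_k]$. The cost is $C_{2i}\max\{0,t+\bar\tau-D_i\}$, where $D_i$ is its target departure time and $C_{2i}>0$.

A *schedule* gives each vessel $i$ a route or rejects it at cost $C_{0i}>0$. Vessels traveling in the same direction must have different slots. If $n_{ks}$ vessels occupy anchorage $k$ at time $s$, the *overflow* of the schedule is

$$\max_s\ \sum_{k=1}^m\max\{0,\ n_{ks}-1\}.$$

A schedule is *feasible* if its overflow is zero. Problem **P** asks for a cheapest feasible schedule, whose cost we denote by $Z^*$.

The anchorages are *interchangeable* if the travel times do not depend on $k$. We will use the fact that a family of intervals can be divided into $p$ classes of pairwise disjoint intervals if no point lies in more than $p$ of them. Hence, for interchangeable anchorages, allowing overflow $a$ is the same as providing $a$ spare anchorages.

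Our bounds involve the following parameters:

- $\bar C=\max_iC_{0i}$, $\ \underline C=\min_iC_{1i}$, and $\kappa=\bar C/\underline C$.
- $\Delta$ is the largest of the travel times $\tau_i,\tau'_k,\tau''_{ik}$.
- $\nu\ge1$ is the largest number of vessels whose time $B_i$ or $E_i$ lies in one interval $[s,s+\Delta]$.
- $h=\Delta+\nu$.

We call an algorithm *efficient* if its running time is polynomial in the input size and $T$. The Lagrangian subproblems of Jia, Li, and Xu are solved efficiently in this sense. A *unit instance* has only incoming vessels, distinct times $B_i$, and all travel times equal to 1. Its anchorages are interchangeable, and $h\le3$.

**Theorem 1** *Fix $\delta>0$ and an integer $c\ge1$. Unless P = NP, no efficient algorithm performs either of the following tasks, even on unit instances with $C_{1i}=1$ and a common rejection penalty:*

*(a) given an integer $a\ge1$, find a schedule with overflow at most $a$ and cost at most $c\,(1+\kappa/a^{2+\delta})Z^*$;*

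*(b) find a feasible schedule with cost at most $Z^*+c\,\bar Cn/m^{1/2+\delta}$.*

The next section shows that both exponents are attained at $\delta=0$ when $h$ is bounded, up to constant factors in the overflow and the error.

## 3 Rounding the Lagrangian Relaxation

We first reduce the problem to rounding a fractional matching. We then describe one cutting round, and finally the complete algorithm.

### 3.1 The Lagrangian Dual Problem and Fractional Plans

The Lagrangian bound of Jia, Li, and Xu is

$$Z_{\rm LD}=\max_{\lambda\ge0}\ \min_{\text{schedules}}\Big\{\text{cost}+\sum_{k,s}\lambda_{ks}(n_{ks}-1)\Big\}\ \le\ Z^*.$$

Call $e=(i,t)$ a *pair* if vessel $i$ has a route with slot $t$, and let $c_e$ be the least cost of such a route. A *plan* gives weights $x_e\ge0$ to the pairs, with total weight at most 1 at each vessel and at each slot of each direction. Its cost is

$$c(x)=\sum_ec_ex_e+\sum_iC_{0i}\Big(1-\sum_tx_{it}\Big).$$

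Set $(o_e,d_e)=(t,B_i)$ for an incoming pair and $(o_e,d_e)=(E_i,t)$ for an outgoing pair. Outgoing pairs always satisfy $o_e\le d_e$. The *load* of a plan at time $s$ is

$$Q_s(x)=\sum_{e:\ o_e\le s<d_e}x_e .$$

**Lemma 1** *(a) A plan $x$ with $c(x)\le Z_{\rm LD}$ and $Q_s(x)\le m+2h$ for all $s$ can be found efficiently.*

*(b) Let $q\ge0$ be an integer. An integral plan $x$ with $Q_s(x)\le m+q$ for all $s$ can be converted efficiently into a schedule with cost $c(x)$ and overflow at most $q+4h$.*

Plans can be viewed as circulations. Create time nodes $0,\dots,T$, a node for each vessel, and a node for each slot of each direction. There are three kinds of arcs.

- Each pair is an arc. It leads from the slot to the vessel if it is incoming, and from the vessel to the slot if it is outgoing.
- The pairs leaving a node share one value $o_e$, and a single *link arc* leads from that time node to the node. The pairs entering a node share one value $d_e$, and a single link arc leads from the node to that time node.
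- A *time arc* leads from $s+1$ to $s$. Its flow may have either sign.

Plans correspond exactly to circulations whose pair arcs and link arcs carry flows in $[0,1]$. By conservation, the time arc from $s+1$ to $s$ carries

$$\psi_s(x)=\sum_ex_e\big(\mathbf 1[o_e\le s]-\mathbf 1[d_e\le s]\big). \tag{1}$$

Let $\mathcal B(x)$ be the set of circulations that lie, on every arc, between the floor and the ceiling of the flow of $x$. By the integrality of network flows, $\mathcal B(x)$ contains an integral plan of cost at most $c(x)$.

This rounding controls $\psi_s$ but not $Q_s$, because late vessels contribute negatively to (1). Short delays are harmless, however. Fix $\alpha\in\{1,2,4,\dots\}$, and call an incoming pair $(i,t)$ *delayed* if $t>B_i+\alpha$. Let $\phi_s(x)$ be the sum (1) restricted to the pairs that are not delayed. Its negative terms come from incoming pairs with slots in $(s,s+\alpha]$, which have total weight at most $\alpha$. Hence

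$$\phi_s(x)\le Q_s(x)\le\phi_s(x)+\alpha. \tag{2}$$

It therefore suffices to control $\phi_s$ while making the delayed pairs integral.

### 3.2 The Cutting Procedure

Let $F(x)$ be the set of delayed pairs with $0<x_e<1$, and let $\mu(x)$ be their total weight. Given a plan $x$ and an integer $\ell\ge1$, one round proceeds as follows.

**Step 1.** Sort $F(x)$ by $o_e$ and divide the list into consecutive *tail buckets*, closing each bucket as soon as its weight reaches $176\ell$. Form *head buckets* in the same way, sorting by $d_e$.

**Step 2.** Among the circulations in $\mathcal B(x)$ that preserve the weight of every bucket, find a cheapest extreme point $f$. Let $H$ be the undirected graph formed by the arcs on which $f$ is not an integer. By conservation, $H$ has no node of degree 1. Split $H$ into *threads* at its nodes of degree at least 3. A component that is a cycle forms one thread, opened at an arbitrary node.

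**Step 3.** Along each thread, divide the delayed pairs into consecutive groups of $\ell$, leaving a remainder of fewer than $\ell$. In each full group, *mark* a pair of least flow. A *piece* is the part of a thread strictly between two successive marked arcs. It may consist of a single node.

**Step 4.** Let each marked arc carry separate flow values at its tail and at its head. For each piece $R$, push an amount $\xi_R$ along the thread through the arcs of $R$ and through the two ends of marked arcs that touch $R$. Thus a value increases by $\xi_R$ if its arc points along the thread, and decreases by $\xi_R$ otherwise. Require that:

- all values stay between the floor and the ceiling of $f$;
- every tail bucket keeps its weight, measured at the tails of its arcs;
- every head bucket keeps its weight, measured at the heads of its arcs.

**Step 5.** Let $x'$ give weight 0 to the marked pairs and the resulting flow to all other pairs. Choose an extreme point $\xi$ of the system in Step 4 that minimizes $c(x')$, and return $x'$.

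**Lemma 2** *The output $x'$ is a plan, and*

*(a) $c(x')\le c(x)+\bar C\mu(x)/\ell$;*

*(b) $\phi_s(x')\le\phi_s(x)+355\ell$ for all $s$;*

*(c) $|F(x')|\le\mu(x)/8+22\ell$, and $F(x')$ is empty if $\ell=1$.*

### 3.3 The Algorithm and Its Guarantee

Start with the plan of Lemma 1(a). Apply the cutting procedure with $\ell=\alpha,\alpha/2,\dots,1$, stopping after the first round whose output $x'$ satisfies $|F(x')|\le44\ell$. Take a cheapest integral plan in $\mathcal B(x')$, and convert it into a schedule by Lemma 1(b).

**Theorem 2** *For every instance of* **P** *and every $\alpha\in\{1,2,4,\dots\}$, this algorithm is efficient. It returns a schedule with overflow at most $756\alpha+6h$ and cost at most*

$$Z_{\rm LD}+\min\Big\{\frac{2\kappa}{\alpha^2}\,Z_{\rm LD},\ \frac{2\bar Cn}{\alpha}\Big\}.$$

Taking $\alpha$ to be the least power of two that is at least $a$ gives the statement in the abstract. For interchangeable anchorages, the overflow can also be removed.

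**Corollary 1** *If the anchorages are interchangeable, a feasible schedule with cost at most $Z_{\rm LD}+\bar Cn\,(760/\sqrt m+6h/m)$ can be found efficiently.*

At the other end of the trade-off, a single flow computation attains the bound.

**Proposition 1** *For every instance, a schedule with cost at most $Z_{\rm LD}$ and overflow at most $\min\{\kappa,\sqrt{2Z_{\rm LD}/\underline C}\}+6h$ can be found efficiently.*

**Remark 1** The proofs use no property of the tidal windows. They remain valid if each vessel has an arbitrary set of permitted slots.

## 4 Worst-Case Instances

We now show that the Lagrangian bound permits no better orders than those in Theorem 2 and Corollary 1.

### 4.1 Construction of Problem Instances

All our instances are unit instances with a common rejection penalty. We describe a vessel by its *first slot* $A_i+1$, its *due slot* $\beta_i=B_i-1$, its *last slot* $\bar B_i-1$, its draft, and its *weight* $C_{1i}$. The weight is 1 unless stated otherwise.

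We prescribe a water depth for each slot. The tidal windows of a vessel are the maximal intervals formed by the passages $[t-1,t]$ whose depth is at least its draft, so they are nested. All drafts are positive, and slots of depth 0 are unusable.

A vessel in a slot $t\ge\beta_i$ can berth directly, at the least possible cost $C_{1i}(t-\beta_i)$. A vessel in a slot $t<\beta_i$ must *wait* at an anchorage at the times $t+1,\dots,\beta_i$, and can then berth at no cost.

A *chain* consists of slots $q_0,\dots,q_{2p}$ of strictly decreasing positive depth and vessels $v_1,\dots,v_{2p}$, where the draft of $v_r$ equals the depth of $q_r$. The chain is *unshifted* if every $v_r$ takes $q_{r-1}$, and *shifted* if every $v_r$ takes $q_r$. Suppose its vessels are all served within its slots and another vessel takes $q_0$. Then the chain must be shifted, by induction on $r$.

**Instance I.** Given an integer $w\ge1$, let $m=w$ and $g=2w$. For each $z\in\{2g,10g\}$, create a chain with

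$$q_{2j-2}=z+6g-3j,\qquad q_{2j-1}=z+j\qquad(j=1,\dots,g),\qquad q_{2g}=z+6g.$$

Slot $q_r$ has depth $2g+1-r$, and all other slots have depth 0. The vessels of the chain have first slot $z-g$ and last slot $z+6g$. Vessel $v_{2j-1}$ has due slot $z+3g-j$ and weight 2, while $v_{2j}$ has due slot $z-j$. One further vessel $u$ has first and due slot 1, last slot $16g$, and draft $2g+1$.

**Instance II.** Given an integer $g\ge2$, let $m=1$. The depth is 2 at the multiples of $2g+1$ and 1 elsewhere. For each $z\in\{2g+1,\,2(2g+1),\dots,g(2g+1)\}$ and each $j=1,\dots,g$, create two vessels of draft 1:

- $v_{zj}$, with first slot $z-j$ and with due and last slot $z+j-1$;
- $v'_{zj}$, with first and due slot $z-j$ and last slot $z+j$.

One further vessel $u$ has first and due slot 1, last slot $g(2g+1)$, and draft 2.

**Padding.** Let $J$ be a unit instance with $m_0\le w^2$ anchorages. Its *$w$-padding* has $w^2$ anchorages and contains $w$ copies of $J$ in disjoint periods. The copies are preceded by $w^2-m_0$ slots that are deeper than all others. There are also $w^2-m_0$ additional vessels, whose draft admits only these slots and whose distinct due slots come after the last copy.

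**Lemma 3** *Suppose that every schedule serving all vessels of $J$ has at least $m_0+w$ vessels waiting at some time. Then every feasible schedule of the $w$-padding rejects at least $w$ vessels.*

### 4.2 Results: Tightness of the Guarantees

**Theorem 3** *Let $a\ge0$ be an integer.*

*(a) For every $\kappa\ge48(a+1)$, there is a unit instance with $Z_{\rm LD}\le120(a+1)^2$ in which every schedule with overflow at most $a$ costs at least*

$$Z_{\rm LD}+\frac\kappa2\ \ge\ \Big(1+\frac{\kappa}{240(a+1)^2}\Big)Z_{\rm LD}.$$

*(b) For every $\kappa>0$, there is a unit instance with one anchorage, two drafts, a periodic tide, and $Z_{\rm LD}\le4(a+2)^2$, in which every schedule with overflow at most $a$ costs at least $\kappa$.*

*(c) For every square $m\ge1$, there is a unit instance with $Z^*-Z_{\rm LD}\ge\bar Cn/(18\sqrt m)$.*

**Remark 2** A restriction $a=O(\kappa)$ is necessary in part (a), since by Proposition 1 the bound is attained once $a\ge\kappa+6h$. Part (b) shows that overflow of order $\sqrt\kappa$ can be needed to come within a constant factor of the bound even in a very simple port.

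## 5 Conclusions

For bounded $h$, the relative cost of turning the Lagrangian bound into a schedule falls with the square of the permitted overflow. The bound allows no faster decline until the overflow reaches order $\kappa$, and no efficient algorithm has a better exponent unless P = NP. With interchangeable anchorages and no overflow, the worst-case duality gap per vessel falls with the square root of their number.

Three questions remain open. We have not determined the best dependence on $h$. Our constants would have to be reduced considerably before the guarantee could guide the sizing of a real anchorage area. Finally, the proof of Theorem 1 uses many drafts and an irregular tide. Relaxations stronger than the Lagrangian one may therefore do better when the tide is sinusoidal.

## Appendix: Proofs

### A.1 Proof of Lemma 1

(a) Consider the linear program with a nonnegative variable for each of the $O(nm(T+1)^2)$ routes. The total weight is at most 1 at each vessel, at each slot of each direction, and at each anchorage at each time. The unassigned fraction of a vessel pays its rejection penalty.

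Without the anchorage constraints, the feasible region is the matching polytope of a bipartite multigraph, and its extreme points are the schedules. By linear programming duality, the optimal value of the full program is therefore $Z_{\rm LD}$ (Geoffrion 1974). Take an optimal solution, and let $x_{it}$ be the total weight of the routes of vessel $i$ with slot $t$. Then $c(x)\le Z_{\rm LD}$.

The routes that occupy an anchorage at time $s$ have total weight at most $m$. Consider any other route counted in $Q_s(x)$.

- Suppose it is incoming, so that $t\le s<B_i$. If it is direct or has not yet reached its anchorage, then $t\in(s-\Delta,s]$. If it has left its anchorage, then $B_i\in(s,s+\Delta]$.
- Suppose it is outgoing, so that $E_i\le s<t$. If it is direct or has left its anchorage, then $t\in(s,s+\Delta]$. If it has not yet reached its anchorage, then $E_i\in(s-\Delta,s]$.

Each direction thus contributes at most $\Delta+\nu=h$, and $Q_s(x)\le m+2h$.

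(b) Call a chosen pair *flexible* if it is incoming with $t\le B_i-2\Delta$, or outgoing with $t\ge E_i+2\Delta$. A flexible pair $e$ has a route of cost $c_e$ through every anchorage, with its stay contained in $[o_e,d_e]$.

A time point $s$ lies in at most $Q_s(x)+\nu+1$ of these closed intervals, because at most $\nu+1$ chosen pairs have $d_e=s$. Divide the intervals into $m+q+\nu+1$ classes of pairwise disjoint intervals. Send class $k$ to anchorage $k$ for $k\le m$, and send the other classes to anchorage 1.

Give each remaining pair a cheapest route. If an incoming one uses anchorage $k$, it leaves at time $\max\{t+\tau'_k,\,B_i-\tau''_{ik}\}\le t+2\Delta$. It can therefore be at anchor at time $s$ only if $t\in[s-2\Delta,s]$. An outgoing one can be at anchor at time $s$ only if $t\in[s,s+2\Delta)$.

The overflow at any time is at most the number of anchored vessels outside the first $m$ classes. This number is at most $(q+\nu+1)+(4\Delta+1)\le q+4h$. ∎

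### A.2 Proof of Lemma 2

Write $F=F(x)$ and $\mu=\mu(x)$. Each bucket has weight less than $176\ell+1$, and the total number $K$ of buckets satisfies

$$K\le2\Big(\frac{\mu}{176\ell}+1\Big). \tag{3}$$

*The number of threads.* The circulations supported on $H$ form a vector space whose dimension is the cyclomatic number of $H$. If this dimension exceeded $K$, some nonzero such circulation would have weight zero on every bucket. A small multiple of it could be both added to and subtracted from $f$, contradicting that $f$ is an extreme point. So the cyclomatic number is at most $K$.

A component with cyclomatic number 1 is a cycle and forms one thread. Suppose a component has cyclomatic number $\gamma\ge2$, with $N_1$ threads and $N_0$ nodes of degree at least 3. Then $2N_1\ge3N_0$ and $N_1-N_0=\gamma-1$, so $N_1\le3(\gamma-1)$. Hence there are at most $3K$ threads.

*The pieces.* Give each arc of a thread the signed flow $f$ or $-f$, according to whether it points along the thread. At an interior node of the thread, all other arcs carry integers. By conservation, all signed flows on the thread therefore have the same fractional part $\theta$.

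The bounds in Step 4 thus say that $\xi_R\in[-\theta,1-\theta]$, and at either endpoint every arc of $R$ is integral. The system of Step 4 consists of these bounds and $K$ equations, and $\xi=0$ satisfies it. At an extreme point, at most $K$ pieces have $\xi_R$ strictly between its bounds.

*The output is a plan.* The pushes preserve conservation at every node, when each marked arc is counted with the value of its end at that node. At a vessel or slot node, the values of the incident pairs are nonnegative and sum to the flow on the link arc, which is at most 1. Setting the marked pairs to zero keeps this sum at most 1.

(a) We have $c(f)\le c(x)$, since $x$ is feasible in Step 2. Every delayed pair in $H$ belongs to $F$, and the total flow of $f$ on $F$ is $\mu$. Each marked pair carries at most a $1/\ell$ fraction of the flow of its group. So the marked pairs carry at most $\mu/\ell$ in total.

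Deleting them raises the cost by at most $\bar C\mu/\ell$. This proves the bound for $\xi=0$, and hence for the minimizing $\xi$.

(b) Let $y_e^{\rm tail}$ and $y_e^{\rm head}$ be the values at the two ends of pair $e$ after the pushes. Let $y_s$ be the flow on the time arc from $s+1$ to $s$. Conservation gives

$$y_s=\sum_e\big(y_e^{\rm tail}\,\mathbf 1[o_e\le s]-y_e^{\rm head}\,\mathbf 1[d_e\le s]\big).$$

Pairs that are not delayed are unmarked, so they contribute $\phi_s(x')$. Delayed pairs outside $F$ are unchanged. Subtracting (1), we obtain

$$\phi_s(x')-\phi_s(x)=\big(y_s-\psi_s(x)\big)-\sum_{e\in F:\,o_e\le s}\big(y_e^{\rm tail}-x_e\big)+\sum_{e\in F:\,d_e\le s}\big(y_e^{\rm head}-x_e\big).$$

The first term is at most 1, since $y_s\le\lceil\psi_s(x)\rceil$. Each sum runs over an initial segment of one of the two sorted lists. Complete buckets contribute zero. At most one bucket is included only in part. Its old and new values are nonnegative and have the same total, so it contributes less than $176\ell+1$ in absolute value. The right-hand side is therefore at most $352\ell+3\le355\ell$.

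(c) A pair in $F(x')$ is unmarked and lies in $H$. It lies either in one of the at most $K$ pieces with $\xi_R$ strictly between its bounds, or in no piece.

A piece contains at most $2(\ell-1)$ delayed pairs. A thread has at most $\ell-1$ delayed pairs before its first mark and at most $2(\ell-1)$ after its last. A thread without marks has at most $\ell-1$. Thus

$$|F(x')|\le2K(\ell-1)+9K(\ell-1)=11K(\ell-1).$$

This is zero when $\ell=1$, and by (3) it is at most $\mu/8+22\ell$. ∎

### A.3 Proof of Theorem 2

Let $x^0$ be the initial plan. Round $r=0,1,\dots$ uses $\ell_r=\alpha/2^r$ and turns $x^r$ into $x^{r+1}$. By Lemma 2(c), the algorithm stops at the latest when $\ell_r=1$. If it continues after round $r$, then

$$44\ell_r<|F(x^{r+1})|\le\mu(x^r)/8+22\ell_r .$$

Hence $22\ell_r<\mu(x^r)/8$, and $\mu(x^{r+1})\le|F(x^{r+1})|\le\mu(x^r)/4$. It follows that $\mu(x^r)\le\mu(x^0)/4^r$ in every round that is executed.

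Let $\hat x$ be the final integral plan. By Lemma 2(a),

$$c(\hat x)\le c(x^0)+\bar C\sum_{r\ge0}\frac{\mu(x^0)/4^r}{\alpha/2^r}\le Z_{\rm LD}+\frac{2\bar C\mu(x^0)}{\alpha}.$$

Every delayed pair costs at least $\underline C\alpha$, so $\mu(x^0)\le Z_{\rm LD}/(\underline C\alpha)$. Also $\mu(x^0)\le n$. These two inequalities give the cost bound.

By Lemma 2(b), the rounds raise $\phi_s$ by at most $355\sum_r\ell_r\le710\alpha$. The final rounding raises $\psi_s$ by at most 1. It changes at most $44\alpha$ delayed pairs, each by at most 1, so it raises $\phi_s$ by at most $45\alpha$. By (2),

$$Q_s(\hat x)\le\phi_s(x^0)+756\alpha\le m+2h+756\alpha.$$

Lemma 1(b) now gives the overflow bound.

If $\alpha\ge T$, no pair is delayed and the algorithm stops after one round. Otherwise there are $O(\log T)$ rounds, each solving two linear programs of polynomial size. Their matrices have integer entries of polynomial magnitude. Each solution therefore multiplies the common denominator of the data by a determinant with polynomially many bits. Hence the algorithm is efficient. ∎

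### A.4 Proof of Corollary 1

Choose a power of two $\alpha\in(\sqrt m/2,\sqrt m]$, and let $a=756\alpha+6h$. The schedule of Theorem 2 costs at most $Z_{\rm LD}+4\bar Cn/\sqrt m$ and has at most $m+a$ vessels at anchor at any time.

Divide their stays into $m+a$ classes of pairwise disjoint intervals. Assign the $m$ largest classes to the $m$ anchorages, and reject the vessels in the other classes. At most $na/m$ vessels are rejected, and each raises the cost by at most $\bar C$. ∎

### A.5 Proof of Proposition 1

Take the plan of Lemma 1(a) and delete every pair $e=(i,t)$ with $c_e>C_{0i}$. Neither the cost nor the load increases. Call the result $x$, and let $\hat x$ be a cheapest integral plan in $\mathcal B(x)$. Then $c(\hat x)\le Z_{\rm LD}$ and $\psi_s(\hat x)\le\lceil\psi_s(x)\rceil\le m+2h$.

We have $Q_s(\hat x)=\psi_s(\hat x)+L$, where $L$ is the number of chosen incoming pairs with $B_i\le s<t$. Their slots are distinct and lie in $(s,s+\kappa]$, so $L\le\kappa$. Their total cost is at least $\underline C(1+\dots+L)$, so $L\le\sqrt{2Z_{\rm LD}/\underline C}$. Now apply Lemma 1(b). ∎

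### A.6 Proof of Lemma 3

Suppose fewer than $w$ vessels are rejected. Then some copy of $J$ is fully served, so at some time at least $m_0+w$ of its vessels wait. More than $w^2-m_0-w$ of the additional vessels are served, and all of these wait at that time. The total exceeds $w^2$, so the schedule is not feasible. ∎

### A.7 Proof of Theorem 3

We use the following observation. Suppose a random schedule of a unit instance has, in expectation, at most $m$ vessels at anchor at each time. Then $Z_{\rm LD}$ is at most its expected cost. Indeed, sending each anchored vessel to a uniformly random anchorage makes the expectation of every $n_{ks}$ at most 1.

(a) Take Instance I with $w=a+1$ and rejection penalty $\kappa$. No vessel of an unshifted chain waits. In a shifted chain, exactly the $g$ odd-numbered vessels wait, and all of them do so at time $z+2g$.

If all vessels are served, then $u$ takes the slot $q_0$ of one chain, and that chain is shifted. The overflow is then at least $g-m=a+1$. Hence every schedule with overflow at most $a$ rejects a vessel.

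Give each slot $q$ of the chain at $z$ the price $\pi(q)=z+6g-q\ge0$. For a vessel $v$, let $\omega(v)$ be the least value of cost plus price over the slots it can use.

- For $v_{2j}$, cost plus price equals $6g+j$ at every slot it can use.
- For $v_{2j-1}$, with due slot $\beta=z+3g-j$, cost plus price equals $|q-\beta|+3g+j$. The slots $q_{2j-1}$ and $q_{2j-2}$ are both at distance $3g-2j$ from $\beta$, and the vessel can use no slot between them. So the minimum is $6g-j$, and it is attained at both.
- For $u$, cost plus price equals $8g-1$ in the first chain and $16g-1$ in the second.

Let $\Omega=\sum_v\omega(v)-\sum_q\pi(q)$, so that $\Omega\le24g^2+8g$. Consider the two schedules in which $u$ shifts one chain and the other chain is unshifted. Each uses every slot of positive price, so their costs are $\Omega$ and $\Omega+8g$. Choosing one of them uniformly at random leaves at most $g/2=m$ vessels waiting in expectation at each time. Since $g\ge2$,

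$$Z_{\rm LD}\le\Omega+4g\le30g^2=120w^2. \tag{4}$$

Every $\omega(v)$ is at most $8g$, and $\kappa\ge24g$. A schedule that rejects $\rho\ge1$ vessels therefore costs at least

$$\Omega+\rho(\kappa-8g)\ \ge\ Z_{\rm LD}+\kappa-12g\ \ge\ Z_{\rm LD}+\kappa/2.$$

(b) Take Instance II with $g=a+2$ and rejection penalty $\kappa$. Suppose all vessels are served and $u$ takes slot $z$. By induction on $j$, vessel $v_{zj}$ must take $z-j$ and vessel $v'_{zj}$ must take $z+j$. All $g$ vessels $v_{zj}$ then wait at time $z$, so the overflow is at least $a+1$. Hence every schedule with overflow at most $a$ costs at least $\kappa$.

Now choose $z$ uniformly among its $g$ values. Serve $u$ and the vessels belonging to $z$ as above, and give every other vessel its due slot. The expected number of waiting vessels is at most 1 at each time. The cost is at most $g(g+1)+g(2g+1)\le4g^2$, which bounds $Z_{\rm LD}$.

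(c) Let $m=w^2$, and take the $w$-padding of Instance I with rejection penalty $\bar C=240w^2$. It has $n=w(8w+1)+w^2-w=9w^2$ vessels. By the first part of (a) and Lemma 3, $Z^*\ge w\bar C$.

Use the random schedule from (a) in each copy, and serve all additional vessels at no cost. The expected number of waiting vessels is at most $w+(w^2-w)=m$ at each time. By the cost estimate in (4), $Z_{\rm LD}\le120w^3=w\bar C/2$. The gap is therefore at least $w\bar C/2=\bar Cn/(18\sqrt m)$. ∎

### A.8 Proof of Theorem 1

Given $M$ three-element subsets of $\{1,\dots,N\}$, it is NP-complete to decide whether the elements can be colored with two colors so that no triple is monochromatic (Lovász 1973). We may assume that every element occurs in a triple, so $N\le3M$. For an integer $g\ge2$, we construct a unit instance $J$ with $2g$ anchorages, using the conventions of Section 4.1.

*Construction.* The horizon has two halves, one for each color. Each half consists of the following parts, in order:

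1. an initial part of $9gM$ slots of depth 0;
2. for each triple, a *zone* of $3g$ slots, followed by $3g$ slots of depth 0;
3. a rear part of $3gM+N$ slots.

Let $p_y$ be $g$ times the number of triples that contain element $y$. In each half, element $y$ has a chain with slots $q_0,\dots,q_{2p_y}$. Its odd-numbered slots consist of $g$ slots from the zone of each triple containing $y$. Its even-numbered slots lie in the rear part. Different chains use different slots.

The two chains of $y$ have the same sequence of depths, and every slot of $y$ is deeper than every slot of $y+1$. The first and last slots of a chain vessel are those of its half. For odd $r$, vessel $v_r$ has due slot $q_r+3g$.

Element $y$ has two more vessels, $u_y$ and $u'_y$, which may use the whole horizon. Their drafts are the depths of $q_0$ and $q_{2p_y}$, respectively. The even-numbered chain vessels receive due slots in the initial part of their half, and $u_y,u'_y$ receive due slots in the initial part of the first half. These can all be distinct, since $3gM+2N\le9gM$. None of these vessels ever needs to wait.

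There are $12gM+2N\le18gM$ vessels and at most $42gM$ slots. So every schedule without rejections costs at most $W=756g^2M^2$.

*If a proper coloring exists, then $Z^*\le W$.* For each $y$, let $u_y$ take $q_0$ in the half of its color, and shift that chain. Leave the other chain of $y$ unshifted, and let $u'_y$ take its slot $q_{2p_y}$.

The odd-numbered vessels of an unshifted chain use rear slots, which come after their due slots. Hence only the odd-numbered vessels of shifted chains wait. Stays that begin in different zones are disjoint. Each zone has at most $2g$ waiting vessels, because its triple is not monochromatic. The stays therefore fit into $2g$ anchorages.

*If no proper coloring exists, then serving all vessels makes $3g$ of them wait at once.* Element $y$ has $4p_y+2$ vessels and equally many slots. Its vessels can use only slots of the elements $1,\dots,y$. By induction on $y$, they occupy exactly the slots of $y$.

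Thus $u_y$ takes $q_0$ in one of the halves, and the chain of $y$ in that half is shifted. Color $y$ by that half. Some triple is monochromatic. In the corresponding half, all $3g$ vessels in its zone wait at the first time point after the zone.

(a) Choose an integer $a$, polynomial in $M$, with $a^\delta>6048\,cM^2$. Set $g=a+1$, and set the rejection penalty to $\kappa=2cW$. Then $\kappa<a^{2+\delta}$.

If a proper coloring exists, the algorithm returns a schedule of cost less than $2cW=\kappa$, which rejects no vessel. Otherwise, serving all vessels causes overflow at least $g>a$, so the returned schedule rejects a vessel. All numbers in $J$ are polynomial in $M$. The algorithm would therefore decide the coloring problem in polynomial time.

(b) Choose $g$, polynomial in $M$, with $g^{2\delta}>38\,cM$. Take the $g$-padding of $J$ with rejection penalty $\bar C=2W$. It has $m=g^2$ anchorages and $n\le19g^2M$ vessels.

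If a proper coloring exists, then $Z^*\le gW=g\bar C/2$. Otherwise $Z^*\ge g\bar C$, by Lemma 3. The permitted error is

$$\frac{c\,\bar Cn}{m^{1/2+\delta}}\le19\,cM\,\bar C\,g^{1-2\delta}<\frac{g\bar C}2,$$

so the algorithm would again distinguish the two cases in polynomial time. ∎
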